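# Predicting the Limit of the Three-Block Alternating CQ Algorithm Is EXPTIME-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract:** The alternating CQ algorithm solves split equality problems by updating one block of variables at a time. On consistent polyhedral problems it converges, and we ask which solution it selects. For three blocks, any fixed rational step size $\rho\in(0,1]$ and exact arithmetic, we prove that locating the limit to constant accuracy is EXPTIME-complete. Hence no polynomial-time algorithm can do so, and this conclusion needs no complexity assumption. The hard instances have box constraints and blocks with orthonormal columns, and they start exponentially close to a known solution. For $\rho=1$ they give the same lower bound for cyclic coordinate descent on nonnegative least squares. We also construct instances of size polynomial in $m$ on which a change of at most $2^{-2^m}$ in the starting point moves the limit by at least $1/2$. In contrast, a slowly vanishing anchor makes the algorithm converge to the solution nearest to the anchor.

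**Keywords:** split equality problem; alternating CQ algorithm; coordinate descent; anchoring; computational complexity

## 1. Introduction

Let $C$ and $Q$ be nonempty closed convex sets in real Hilbert spaces, and let $A$ and $B$ be bounded linear operators with a common target space. The split equality problem asks for

$$u\in C,\quad v\in Q,\quad Au=Bv. \tag{1}$$

The case $B=I$ is the split feasibility problem of Censor and Elfving [1], for which Byrne [2] designed the CQ algorithm. Moudafi [3] treated (1) by the weakly convergent alternating CQ algorithm

$$\begin{cases}u_{n+1}=P_C(u_n-\rho A^*(Au_n-Bv_n)),\\ v_{n+1}=P_Q(v_n+\rho B^*(Au_{n+1}-Bv_n)).\end{cases} \tag{2}$$

To obtain strong convergence, He, Zhu and Tan [4] inserted an anchor $(a_0,b_0)$ with weight $1-\alpha_n\to0$:

$$\begin{cases}u_{n+1}=P_C\big((1-\alpha_n)a_0+\alpha_n(u_n-\rho A^*(Au_n-Bv_n))\big),\\ v_{n+1}=P_Q\big((1-\alpha_n)b_0+\alpha_n(v_n+\rho B^*(Au_{n+1}-Bv_n))\big).\end{cases} \tag{3}$$

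With three blocks, the problem is to find

$$x=(u,v,w)\in\mathcal C:=C_1\times C_2\times C_3,\qquad \mathcal Ax:=A_1u+A_2v+A_3w=0, \tag{4}$$

and (2) becomes

$$\begin{cases}u_{n+1}=P_{C_1}(u_n-\rho A_1^*(A_1u_n+A_2v_n+A_3w_n)),\\ v_{n+1}=P_{C_2}(v_n-\rho A_2^*(A_1u_{n+1}+A_2v_n+A_3w_n)),\\ w_{n+1}=P_{C_3}(w_n-\rho A_3^*(A_1u_{n+1}+A_2v_{n+1}+A_3w_n)).\end{cases} \tag{5}$$

**Remark 1.** *For $A_3=0$, algorithm (5) is (2) with $A=A_1$ and $B=-A_2$.*

**Remark 2.** *If $\rho=1$, $A_i^*A_i=I$ and the sets $C_i$ are boxes, then (5) is cyclic coordinate descent with exact minimization for $\|\mathcal Ax\|^2$.*

In finite dimensions weak and strong convergence agree, and for polyhedral sets the convergence of such methods is classical [5]. However, an inverse problem often has many solutions, and a convergence theorem does not say which one is returned. For two blocks the selection is at least stable. Indeed, the Lyapunov function used in [4] comes from a norm in which (2) is nonexpansive; see [6,7] for related two-block structure. We show that three blocks allow algorithm (5) to simulate exponential-time computation, however small the fixed rational step is. The outcome of the computation decides whether the iterates stay exponentially close to a given solution or converge to a distant one.

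The closest earlier results that we know are PSPACE-hardness theorems for the trajectories of the simplex method [8] and of online gradient descent [9]. They imply intractability only if P differs from PSPACE. Our lower bound is unconditional, and it concerns the limit of a continuous, linearly convergent descent method for one convex quadratic function. Variational descriptions of limits were ruled out in other senses in [10,11]. A gap between two and three blocks is also known for ADMM [12], where it is convergence itself that fails.

Several ingredients are borrowed. The stack encoding is due to Siegelmann and Sontag [13]. The instability of oblique reflection is known from the Skorokhod problem [14]. Moving a vector through successive quarter turns is the idea of Hundal's example [15], and repeated folding is a standard way to produce exponentially many oscillations [16]. The new point is that the update order in (5) creates a nonsymmetric bilinear form whose projections can double a stored number exactly.

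Section 2 contains the convergence estimate and three lemmas on this form. Section 3 proves the simulation theorem, derives its consequences, and compares them with (2) and (3). Section 4 concludes.

## 2. Preliminaries

From now on all spaces are Euclidean, $\rho\in(0,1]$ is a fixed rational number, $\sigma=1-\rho$, and $\|A_i\|\le1$. We write $t_+=\max(t,0)$. A *box* is a product of closed intervals, which may be unbounded or reduce to points. The solution set of (4) is $\Omega$.

An *instance* consists of rational matrices $A_i$, rational polyhedra $C_i$ given by inequalities, and a rational point $x_0\in\mathcal C$, with $\Omega\ne\emptyset$. Its *size* is the length of its binary encoding. Iterations are performed exactly.

**Lemma 1** ([17]; [18], Theorem 10.5)**.** *For a rational matrix $G$ there is a constant $H\ge1$, with $\log H$ polynomially bounded in the size of $G$, such that $\operatorname{dist}(x,\{x':Gx'\le b\})\le H\|(Gx-b)_+\|$ whenever this polyhedron is nonempty.*

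The next lemma is the usual error-bound argument; compare [5].

**Lemma 2.** *On every instance, $\|\mathcal Ax_n\|$ is nonincreasing and (5) converges to a point $x_\infty\in\Omega$. Moreover, $\|x_n-x_\infty\|\le\Lambda(1-1/\Lambda)^n$, where $\log\Lambda$ is polynomially bounded in the size.*

**Proof.** Put $\Delta_n=x_{n+1}-x_n$. Test the three projection inequalities, first at $x_n$ and then at $x^*=P_\Omega x_{n+1}$. This gives

$$\|\mathcal Ax_n\|^2-\|\mathcal Ax_{n+1}\|^2\ge\|\Delta_n\|^2,\qquad \|\mathcal Ax_{n+1}\|^2\le(3+1/\rho)\|\Delta_n\|\,\|x_{n+1}-x^*\|.$$

For the second estimate, note that each residual in (5) is within $\sqrt3\|\Delta_n\|$ of $\mathcal Ax_{n+1}$. Lemma 1 gives $\|x_{n+1}-x^*\|\le H\|\mathcal Ax_{n+1}\|$. Hence

$$\|\mathcal Ax_n\|^2\ge\big(1+(3+1/\rho)^{-2}H^{-2}\big)\|\mathcal Ax_{n+1}\|^2.$$

Summing $\|\Delta_n\|\le\|\mathcal Ax_n\|$ finishes the proof. □

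**Definition 1.** *A memory is a Euclidean space whose coordinates are divided into single coordinates, called registers, and ordered pairs, called cells. The block-diagonal matrices $S$ and $N$ equal $1$ on each register, and on each cell they are*

$$S=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix},\qquad N=\begin{pmatrix}1&0\\ \rho/2&1\end{pmatrix}.$$

*We set $M=N+\sigma S$, $\Theta=\sigma(I-\rho SN^{-1})$ and $[p,q]=\langle Mp,q\rangle$.*

On a register, $M=1+\sigma$ and $\Theta=\sigma^2$. On a cell,

$$M=\begin{pmatrix}1+\sigma&\sigma/2\\1/2&1+\sigma\end{pmatrix},\qquad \Theta=\sigma\begin{pmatrix}\sigma+\rho^2/4&-\rho/2\\-\rho\sigma/2&\sigma\end{pmatrix}.$$

The absolute row and column sums of $\Theta$ are at most $\sigma$. We therefore have

$$[p,p]\ge\tfrac34\|p\|^2,\quad \|M^{-1}\|\le\tfrac43,\quad \|N^{-1}\|\le2,\quad \|\Theta\|\le\sigma,\quad I-\Theta=\rho MN^{-1}. \tag{6}$$

On a cell, $[p,q]-[q,p]=\frac\rho2\det(p,q)$. The vectors $e=(0,1)$ and $f=(-1,\sigma/(2+2\sigma))$ satisfy

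$$[e,f]=0,\qquad [f,e]=-\rho/2,\qquad [e,e]\le2,\qquad [f,f]\le2. \tag{7}$$

**Lemma 3.** *Let $p,p'$ be rational vectors with $[p,p]=[p',p']$ and $[p,p']-[p',p]=\rho/2$. Put $q(t)=(1-t)p+tp'$. For all large $k$ there are positive rationals $\lambda_0=1,\lambda_1,\dots,\lambda_k$, with $\lambda_k>1$, such that the vectors $q_j=\lambda_jq(j/k)$ satisfy*

$$[q_j-q_{j-1},q_j]=0\qquad(1\le j\le k). \tag{8}$$

**Proof.** Let $V(t)=[q(t),q(t)]$. It is positive because $p,p'$ are linearly independent. We have $2[p'-p,q(t)]=V'(t)-\rho/2$. Thus (8) holds if

$$\frac{\lambda_j}{\lambda_{j-1}}=1+\frac{\rho/2-V'(j/k)}{2kV(j/k)}.$$

These factors are positive for large $k$. Since $V(0)=V(1)$, their product tends to $\exp\big(\frac\rho4\int_0^1dt/V(t)\big)>1$. □

An *instruction* is a map

$$I_a(y)=y-\frac{\langle a,y\rangle_+}{\langle a,M^{-1}a\rangle}M^{-1}a,$$

where $a$ is rational and $0<\|a\|\le1$. The composition $I_{-a}I_a$ sends $y$ to the unique $y'\in a^\perp$ such that $[y'-y,q]=0$ for all $q\in a^\perp$. We call this *imposing* the equation $\langle a,y\rangle=0$. If only registers occur in the equation, it is an orthogonal projection.

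A *machine* is a deterministic finite automaton with two binary stacks and absorbing halting states. Its input is placed on the first stack. Such machines simulate Turing machines with polynomial overhead. Following [13], a stack $\beta_1\beta_2\dots$, read from the top, is represented by $\sum_i(2\beta_i+1)4^{-i}$. The *code* of a configuration has two registers for the stacks, a $0$–$1$ indicator register for each state, and a register equal to $1$. All its other coordinates are zero.

**Lemma 4.** *For every machine there are a memory and a finite list of instructions $I_{a_1},\dots,I_{a_P}$ which, applied in order, map the code of each configuration to the code of its successor.*

**Proof.** We first double a register $r$, using one cell $c$ and four auxiliary registers.

1. Impose $c\in\mathbb Re$ and then $c\in\mathbb Rf$. By (7), this clears the cell.
2. Impose $r=[e,c]$. The cell becomes $re$, for the old value of $r$, times a fixed positive rational.
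3. Impose the successive lines of Lemma 3 for the four counterclockwise quarter turns between the coordinate directions, starting from $e$. This multiplies $c$ by a fixed rational number greater than $1$.
4. Impose $r=0$ and then $r=[e,c]$.

If item 3 is repeated often enough, the net effect is $r\mapsto\lambda r$ with a fixed rational $\lambda>2$. By Lagrange's four-square theorem, $\lambda/2-1=\|t\|^2$ for some $t\in\mathbb Q^4$. Clear the four auxiliary registers. Then project them and $r$ onto the line spanned by $(1,t)$, by imposing four mutually orthogonal rational equations. This multiplies $r$ by $2/\lambda$, so the original value has been doubled exactly.

Imposing $r_1=\pm r_2$ maps $(r,0)$ to $(r/2,\pm r/2)$, and imposing $r_1=r_2$ averages any two registers. Together with doubling, these operations give copying, negation, halving and addition. A single instruction gives $r\mapsto r_+$. We can therefore evaluate any fixed composition of positive parts and affine maps with dyadic coefficients.

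Let $\operatorname{sat}(r)=r_+-(r-1)_+$. For a stack value $r$, the numbers $\operatorname{sat}(4r)$ and $\operatorname{sat}(4r-2)$ indicate whether the stack is nonempty and whether its top symbol is $1$. Each transition $\chi$ of the machine is selected by three indicators, one for the state and one for each stack. Its own indicator is $b_\chi=(b_1+b_2+b_3-2)_+$.

Under $\chi$, the new stack value $L_\chi(r)$ is one of $r$, $(r+1)/4$, $(r+3)/4$, $4r-1$ and $4r-3$. Hence the next stack value is $\sum_\chi(\operatorname{sat}(L_\chi(r))+b_\chi-1)_+$. The next state indicators are sums of the $b_\chi$. Finally, copy these values into place and clear the auxiliary coordinates. □

**Lemma 5.** *Let $\Gamma\ge2$ be an integer. There is a memory consisting of one register $z$, with unit vector $\mathbf z$, and $O(\log\Gamma)$ cells, together with rational vectors*

$$p_0=\mathbf z/2,\quad p_1,\dots,p_K,\quad p_{K+1}=0,\qquad K=O(\log\Gamma),$$

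*computable in time polynomial in $\log\Gamma$, with the following properties. Their $z$-coordinates lie in $[0,1/2]$, their norms are at most $\Gamma^{O(1)}$, and $\|p_K\|\ge\Gamma$. With $d_k=p_k-p_{k-1}$ and $\delta=1/(8(K+1)^2)$,*

$$[d_k,d_k]\ge\delta,\qquad [d_k,p_j-p_k]\ge\delta\qquad(1\le k<j\le K+1). \tag{9}$$

**Proof.** Let $e_i,f_i$ be the vectors $e,f$ in cell $i$, and put $\phi_i=f_i+e_{i+1}$. By (7), $[\phi_i,\phi_j]=0$ for $j>i$, and $[\phi_{i+1},\phi_i]=-\rho/2$. The numbers $[\phi_i,\phi_i]$ are all equal and at most $4$.

Apply Lemma 3, with one fixed subdivision, to $(\phi_1,\phi_2),(\phi_2,\phi_3),\dots$. Rescale and concatenate the resulting sequences to obtain $q_1=\phi_1,q_2,\dots,q_K$. They satisfy (8) for $2\le j\le K$, and their norms grow geometrically.

We claim that $[q_k-q_{k-1},q_j]\ge0$ for $2\le k\le j$. Suppose that $q_{k-1},q_k$ belong to the passage from $\phi_i$ to $\phi_{i+1}$. The linear functional $[q_k-q_{k-1},\cdot\,]$ vanishes at $q_k$ and, by (6), is negative at $q_{k-1}$. It is therefore nonnegative on the rest of this passage, including $\phi_{i+1}$. It vanishes on $\phi_{i+2},\phi_{i+3},\dots$, which proves the claim. We also have $[q_1,q_j]\ge0$.

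Put $q_0=q_{K+1}=0$ and

$$p_k=\frac{(K+1-k)\mathbf z+q_k/4}{2(K+1)}.$$

Then $[d_k,d_k]\ge2\delta$, and

$$[d_k,p_j-p_k]=2\delta\Big((1+\sigma)(j-k)+\tfrac1{16}[q_k-q_{k-1},q_j-q_k]\Big)\ge2\delta\big(1-\tfrac14\big).$$

Taking $O(\log\Gamma)$ passages gives the remaining assertions. □

## 3. Main Results

**Theorem 1.** *Fix a rational $\rho\in(0,1]$ and a machine. For every sufficiently large $m$ one can construct, in time polynomial in $m$, rational matrices $A_1,A_2,A_3$ with $A_i^*A_i=I$ and rational boxes $C_1,C_2,C_3$ containing the origin, with the following property. For each input word one can compute, in time polynomial in $m$ and the length of the word, a rational point $x_0\in\mathcal C$ with $\|x_0\|\le2^{-m}$ such that the sequence (5) satisfies:*

1. *If the machine accepts within $2^m$ steps, then $\|x_\infty\|\ge1$.*
2. *Otherwise, $\|x_n\|\le2^{-m}$ for every $n$.*

*Words with a common prefix of length $k$ give starting points at distance at most $4^{-k}$.*

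**Proof.** A slow clock will switch the instructions of Lemma 4 on and off. If the machine accepts, the memory will then follow the path of Lemma 5. Implied constants depend only on $\rho$ and the machine, and $m$ is large in terms of them.

*Step 1. Variables and constraints.* Take the $P$ instructions of Lemma 4 and put

$$J=2^mP+1,\qquad T=4J+2,\qquad L=(m+2)P+2,$$
$$\gamma=64^{-L},\qquad \mu=2^{-m^2},\qquad \varepsilon=2^{-m^7},\qquad h=\varepsilon^2.$$

Apply Lemma 5 with $\Gamma=1+8^m\mu^{-L-1}$. Then $K=O(m^3)$ and $\|p_k\|\le2^{O(m^3)}$. We write $O^*(E)$ for a quantity of norm at most $2^{O(m^3)}E$.

Let $y$ range over the product of the memories of Lemmas 4 and 5. Let $y^\circ$ consist of its part in the first memory together with the register $z$. Add an instruction $I_{a_{P+1}}$ which projects onto the half-space where $z$ is at least the indicator of the accepting state.

The *ideal run* starts from the initial code, with zero in the second memory. It applies the list $2^m$ times and then applies $I_{a_{P+1}}$ once. After these $J$ instructions it ends at $\bar y+p_0$ in case 1 and at $\bar y$ in case 2, where $\bar y$ is supported in the first memory. Codes are uniformly bounded, so there is an integer $R=O(1)$ such that all vectors of the ideal run have norm at most $R/2-2$.

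The clock consists of nonnegative variables $\tau=s_0,s_1,\dots,s_L$. Each $s_k$ with $k\ge1$ has an affine *target* $\ell_k$ that depends on earlier clock variables. Assign the center $t_i=4(J+1-i)$ to the $i$th operation of the ideal run.

For $j\le P$, the centers of instruction $j$ form a progression $\{\bar t\pm2P\pm4P\pm\dots\pm2^mP\}$. Give this instruction a chain of $m+2$ consecutive clock variables. The first target in the chain is $\bar t-\tau$, and the following ones are

$$\ell_{k+1}=2s_k-\ell_k-\omega_k,$$

where $\omega_k$ takes the successive values $2^mP,2^{m-1}P,\dots,2P,1$. For instruction $P+1$, use a chain of two variables with $\bar t=4$ and $\omega_k=1$. The last variable of chain $j$ is its *gate* $c_j$.

Let $\bar s_k(\tau)$ and $\bar\ell_k(\tau)$ be the values obtained by setting $s_k=(\ell_k)_+$ successively. Since $2\ell_+-\ell=|\ell|$, these functions are $1$-Lipschitz and bounded in absolute value by $T$ on $[0,T]$. All $\bar\ell_k(0)$ are positive. The ideal target of gate $j$ is

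$$\operatorname{dist}(\tau,\{\text{centers of instruction }j\})-1. \tag{10}$$

We use the following affine constraints, called *rows*. Each will be multiplied by the indicated factor.

| Type | Row | Factor |
|---|---|---|
| clock | $\tau=0$ | $\varepsilon\sqrt\gamma$ |
| clock, $1\le k\le L$ | $s_k-\ell_k=0$ | $\varepsilon\mu^k$ |
| instruction, $1\le j\le P+1$ | $\langle a_j,y\rangle-Rc_j\le0$ | $\varepsilon\mu^{L+1}$ |
| escape, $1\le k\le K$ | $\psi_k(y):=[d_k,p_k-y]\le0$ | $\varepsilon^{k+1}\mu^{L+1}$ |

All rows hold at $\tau=0$, $s_k=\bar s_k(0)$, $y=0$. For the escape rows, this follows from (9).

*Step 2. The split equality problem.* Introduce the scaled coordinates

$$X=\big(\tau,\ (\mu^k(s_k-\bar s_k(0)))_{k=1}^L,\ \mu^{L+1}y\big).$$

The rows, multiplied by their factors, have left-hand sides $DX-b$. Here $b\ge0$, the entries of $b$ vanish on equality rows, and $\|D\|=O^*(\varepsilon)\le1/2$. Extend $S$ by the identity on the clock variables. Then $S-D^*D\succeq I/4$.

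We can compute in polynomial time a rational rectangular matrix $D'$ with $D'^*D'=S-D^*D$. To do so, take an $LDL^*$ factorization and write each positive pivot as a sum of rational squares. For a pivot $p/q=pq/q^2$, the binary expansion of $pq$ gives such a sum.

Put $W=\binom{D}{D'}$, so that $W^*W=S$. Let $v$ consist of the second coordinates of the cells in $X$, and let $u$ consist of the other coordinates of $X$. Define

$$A_1u+A_2v=WX,\qquad A_3=-I.$$

Then $A_i^*A_i=I$. The box $C_1$ expresses nonnegativity of the clock variables, and $C_2$ is the whole space. The factors of $C_3$ are $\{0\}$ for equality rows, $(-\infty,b_j]$ for inequality rows, and $\mathbb R$ for the rows of $D'$.

Start with $\tau=T$, $s_k=\bar s_k(T)$ and the initial vector of the ideal run. Let $w'$ be the projection of $DX_0$ onto the corresponding factors of $C_3$. Put $r=DX_0-w'$ and

$$w_0=\big(w',\ D'X_0+D'(D'^*D')^{-1}D^*r\big).$$

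Then $W^*(WX_0-w_0)=0$. The map $X_0\mapsto w_0$ has Lipschitz constant $O(1)$ and sends $0$ to $0$.

*Step 3. The form of the iteration.* Put $g_n=W^*(WX_n-w_n)$. Write the last update of (5) as

$$w_{n+1}=w_n+\rho(WX_{n+1}-w_n)-\nu_{n+1}.$$

The multiplier $\nu_{n+1}$ vanishes on the rows of $D'$, and

$$g_{n+1}=\sigma\big(g_n+S(X_{n+1}-X_n)\big)+W^*\nu_{n+1}.$$

For a row of $D$, let $\xi_n=(DX_n-b)_j$ be its value and $\eta_n=b_j-(w_n)_j$ its slack. Its multiplier satisfies

$$\nu_{n+1}-(\eta_{n+1}-\eta_n)=\rho(\xi_{n+1}+\eta_n). \tag{11}$$

For an equality row, $\nu_n=\rho\xi_n$. For an inequality row, $\nu_{n+1}$ and $\eta_{n+1}$ are the positive and negative parts of $\rho\xi_{n+1}-\sigma\eta_n$. Hence

$$0\le\nu_n\le\rho(\xi_n)_+,\qquad 0\le\eta_n\le\max_{i\le n}|\xi_i|. \tag{12}$$

We now return to unscaled units. Divide $\xi,\eta,\nu$ by the factor of their row, and divide each component of $g$ by the scale of its variable. Relations (11) and (12) are unchanged. A row with factor $\varrho$ contributes the *force* $(\varrho/\varsigma)^2\nu_n\,\partial\xi$ to the recurrence for a variable of scale $\varsigma$, where $\partial\xi$ is the coefficient of that variable in the row.

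Let $F_n$ denote the total force. For each clock variable, its own components of $g$ and $F$ satisfy

$$s_{k,n+1}=(s_{k,n}-\rho g_n)_+,\qquad g_{n+1}=\sigma(g_n+s_{k,n+1}-s_{k,n})+F_{n+1}. \tag{13}$$

For the memory, the order of the first two updates in (5) gives

$$y_{n+1}=y_n-\rho N^{-1}g_n,\qquad g_{n+1}=\Theta g_n+F_{n+1}. \tag{14}$$

In both cases $g_0=0$. Instruction row $j$ contributes $h\nu_na_j$ to the memory force, and escape row $k$ contributes $-h\varepsilon^{2k}\nu_nMd_k$. By (6), the corrected memory $\hat y_n=y_n-M^{-1}g_n$ obeys the exact identity

$$\hat y_{n+1}-\hat y_n=-M^{-1}F_{n+1}. \tag{15}$$

We carry out Steps 4–6 on the maximal initial time interval on which

$$\|y_n^\circ\|\le R/2,\qquad \|y_n\|\le R+\max_k\|p_k\|. \tag{16}$$

On this interval the memory force is $O^*(h)$. Thus (14) gives

$$\|y_n-\hat y_n\|\le\varepsilon,\qquad \|y_{n+1}-y_n\|\le\varepsilon. \tag{17}$$

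The estimates below use only the past of the orbit. They will show that both bounds in (16) hold with a margin of $1$. By (17), the interval is therefore infinite.

*Step 4. The clock.* Assume inductively that $\tau\le T$ and $|s_k-\ell_k|\le T+1$ up to time $n$. By the choice of scales, the forces on $s_k$, $k\ge1$, and on $\tau$ are respectively

$$h\rho(s_k-\ell_k)+O(h\mu^2LT),\qquad h\rho\gamma\tau+O(h\mu^2LT).$$

In (13), the expression $g_n+s_{k,n+1}-s_{k,n}$ is $g_n$ times a number in $[0,1]$. For $n\ge1$, it follows that $g_n$ is a combination of $F_1,\dots,F_n$ in which $F_n$ has weight $1$ and $F_i$ has weight in $[0,\sigma^{n-i}]$. In particular, each clock variable moves by $O(hT)$ per step, and each target moves by $O(hLT)$. Consequently,

$$\begin{aligned}s_{k,n+1}&=\big(s_{k,n}-h\theta_{k,n}(s_{k,n}-\ell_{k,n}+r_{k,n})\big)_+,\\ \tau_{n+1}&=\big(\tau_n-h\theta_{0,n}(\gamma\tau_n+r_{0,n})\big)_+,\end{aligned} \tag{18}$$

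with $\theta_{k,n}\in[\rho^2,\rho]$ and $|r_{k,n}|=O((\mu^2+h)LT)\le\mu$. At $n=0$ the clock does not move.

Since $\mu\le\gamma/2$, the variable $\tau$ moves by at most $2h\gamma T$ per step. While $\tau\ge1$, each step in (18) decreases it by at least $h\rho^2\gamma/2$. It thus enters $[0,2]$ within $2^{O(m)}/h$ steps and stays there.

The ideal values satisfy $\bar s_k=(\bar s_k-h\theta(\bar s_k-\bar\ell_k))_+$ for every $\theta>0$. Compare this identity with (18). If $E_k$ is the largest value of $|s_k-\bar s_k(\tau)|$ up to time $n+1$, we obtain

$$E_k\le2\sum_{1\le i<k}E_i+\mu+2\gamma T/\rho^2.$$

Hence $\sum_kE_k=O(3^L\gamma T)$. All clock variables and targets are therefore within $1/8$ of their ideal values. This closes the induction.

Let *phase $i$* consist of the indices $n\ge1$ with $\tau_n\in(t_i-2,t_i+2]$. By (10), every gate except that of the $i$th operation is at least $1/2$ during this phase. The corresponding rows exert no force, by (12) and (16). After phase $J$, the same holds for all instruction rows.

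For at least $2\cdot4^m/h$ steps of phase $i$ we have $|\tau_n-t_i|\le1/2$. During these steps the current gate is at most $1/8$ and its target is at most $-3/8$. By (18), the gate reaches zero in $O(1/h)$ steps and stays there. It is thus **exactly zero** for at least $4^m/h$ consecutive steps.

*Step 5. Each phase executes its instruction.* Consider a phase $n'<n\le n''$ with instruction $I_a$. The memory force is $h\nu_na+F'_n$, where $F'_n$ comes from the escape rows. Suppose that

$$\|g_{n'}\|+\sum_{n'<n\le n''}\|F'_n\|\le E\le1.$$

We claim that $y_n$ stays within $O(E+h)$ of the segment from $y_{n'}$ to $I_a(y_{n'})$, and that

$$\|y_{n''}-I_a(y_{n'})\|+\|g_{n''}\|=O(E+2^{-3^m}). \tag{19}$$

Let $(y_n^*,g_n^*)$ solve (14) with force $h\nu_na$ and initial value $(y_{n'},0)$ at time $n'$. By linearity and (6),

$$\|y_n-y_n^*\|\le2E,\qquad \|g_n-g_n^*\|\le E.$$

Put $\zeta_n=\langle a,y_n^*\rangle+2E$. The value $\xi_n$ of the current instruction row satisfies $\xi_n\le\zeta_n$. While the gate is zero, it also satisfies $\xi_n\ge\zeta_n-4E$.

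If $\zeta_{n'}\le0$, then (12) shows inductively that $\nu_n=0$ and that $y_n^*$ is constant. The claim follows, since $I_a(y_{n'})=y_{n'}$.

Suppose now that $\zeta_{n'}>0$. We show by induction that $\zeta_n>0$ and $\|g_n^*\|\le2h\zeta_n$. These inequalities give $\zeta_{n+1}\ge(1-4h)\zeta_n$, and then

$$\|g_{n+1}^*\|\le2h\sigma\zeta_n+h\rho\zeta_{n+1}\le2h\zeta_{n+1}.$$

Put $\kappa=\langle a,M^{-1}a\rangle$ and $\beta_n=h\sum_{n'<i\le n}\nu_i$. Identity (15) gives

$$\hat y_n^*=y_{n'}-\beta_nM^{-1}a,\qquad \hat\zeta_n:=\langle a,\hat y_n^*\rangle+2E=\zeta_{n'}-\kappa\beta_n.$$

Since $\|y_n^*-\hat y_n^*\|\le3h\zeta_n$, we have $\zeta_n/2\le\hat\zeta_n\le2\zeta_{n+1}$. In particular, $0\le\beta_n\le\zeta_{n'}/\kappa$. As $|\zeta_{n'}-\langle a,y_{n'}\rangle_+|\le2E$, this proves the assertion about the segment.

For the endpoint, set $U_n=\hat\zeta_n+h\kappa\eta_n$. By (12), $\eta_n=O(T)$, so $U_n=O(1)$. While the gate is zero, (11) gives

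$$U_{n+1}-U_n=-h\kappa\rho(\xi_{n+1}+\eta_n)\le-\tfrac12h\kappa\rho(U_n-8E).$$

After $4^m/h$ such steps, $\hat\zeta_n\le U_n\le8E+2^{-3^m}$. The sequence $\hat\zeta_n$ is nonincreasing, so its bound persists until $n''$. This proves (19).

Before phase $J$, the second memory is exactly zero. Indeed, no instruction force acts on it, and $\psi_k(0)<0$. Thus $F'_n=0$ in these phases. The instructions have Lipschitz constants $O(1)$, so (19) bounds the accumulated error, including $\|g_n\|$ at the ends of the phases, by

$$2^{O(J)}2^{-3^m}\le2^{-2^m}.$$

During phase $J$, the escape forces have total norm at most $O^*(h\varepsilon^2)\cdot2^{O(m)}/h\le\varepsilon/2$. At its last index $n_0$, we therefore have

$$g_{n_0}=O(\varepsilon),\qquad y_{n_0}=\begin{cases}\bar y+p_0+O(\varepsilon)&\text{in case 1},\\ \bar y+O(\varepsilon)&\text{in case 2}.\end{cases} \tag{20}$$

*Step 6. The escape.* In case 2, (9) gives $\psi_k(\bar y)\le-\delta$ for all $k$. By induction, no force acts on the memory after $n_0$, and $y_n$ remains within $O(\varepsilon)$ of $\bar y$.

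In case 1, put $n_k=\varepsilon^{-2k-1}/h$ for $1\le k\le K$. *Stage $k$* is the interval from $n_{k-1}$ to $n_k$, except that stage $K$ continues forever. Suppose that

$$\|\hat y_{n_{k-1}}-\bar y-p_{k-1}\|\le E,\qquad \varepsilon\le E\le\sqrt\varepsilon.$$

During stage $k$, the escape rows of index greater than $k$ move $\hat y$ by a total of $O^*(n_kh\varepsilon^{2k+2})=O^*(\varepsilon)$. As long as no row of index less than $k-1$ has acted in this stage, (15) and (17) give

$$y_n=\bar y+p_{k-1}+\beta'_nd_{k-1}+\beta_nd_k+O^*(E).$$

Here $\beta'_n$ and $\beta_n$ are the accumulated weighted multipliers of escape rows $k-1$ and $k$. They are nondecreasing and start at zero. For $k=1$ the term with $\beta'_n$ is absent.

If $\beta'_n$ increases at index $n$, then (12) gives

$$0<\psi_{k-1}(y_n)=-\beta'_n[d_{k-1},d_{k-1}]-\beta_n[d_{k-1},d_k]+O^*(E).$$

Both brackets are at least $\delta$ by (9). Hence $\beta'_n=O^*(E)$ at all times considered, and

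$$\psi_k(y_n)=(1-\beta_n)[d_k,d_k]+O^*(E). \tag{21}$$

Since $\beta_n$ increases only when $\psi_k(y_n)>0$, we get $\beta_n\le1+O^*(E)$.

Thus $y_n$, and also $y_{n+1}$, is within $O^*(E)$ of the segment from $\bar y+p_{k-1}$ to $\bar y+p_k$. On that segment $\psi_j\le-\delta$ for every $j<k-1$. By induction, these rows never act during the stage.

Now let $n=n_k$, or let $n\ge n_K$ if $k=K$. Sum (11) for escape row $k$ and use $\eta_{n_{k-1}}=O^*(1)$. This gives

$$2\ge\beta_n\ge\rho h\varepsilon^{2k}\sum_{n_{k-1}<i\le n}\psi_k(y_i)-1.$$

By (21) and the monotonicity of $\beta_i$, each summand is at least $(1-\beta_n)[d_k,d_k]-O^*(E)$. Moreover, $h\varepsilon^{2k}(n-n_{k-1})\ge1/(2\varepsilon)$. Therefore $\beta_n=1+O^*(E)$ and

$$\hat y_n=\bar y+p_k+O^*(E).$$

Start from (20). Over $K=O(m^3)$ stages the error remains at most $2^{O(m^6)}\varepsilon\le\sqrt\varepsilon$, so the argument applies to every stage. In particular, $\|y_n-\bar y-p_K\|\le1$ for $n\ge n_K$.

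*Step 7. Completion.* We have shown that the memory always stays within $1$ of the polygonal path formed by the ideal run and, in case 1, the points $\bar y+p_k$. This gives the margins required in (16).

In case 1, $\bar y$ and $p_K$ are orthogonal, so

$$\|x_\infty\|\ge\mu^{L+1}(\Gamma-1)=8^m.$$

In case 2, $\|X_n\|=O(T)$ for all $n$. Lemma 2 gives $\|w_n\|\le\|WX_n\|+\|\mathcal Ax_0\|=O(T)$, and hence $\|x_n\|\le4^m$. In both cases $\|x_0\|\le4^m$.

Finally, multiply the boxes and the starting point by $8^{-m}$. Every iterate is multiplied by the same factor, which proves assertions 1 and 2. All data have polynomial size, and only $x_0$ depends on the input word. The stack values of words with a common prefix of length $k$ differ by at most $4^{-k}$. The Lipschitz bound in Step 2 then gives the last assertion. □

**Corollary 1.** *Fix a rational $\rho\in(0,1]$. The promise problem of deciding whether the limit of (5) satisfies $\|x_\infty\|\le1/2$ or $\|x_\infty\|\ge1$ is EXPTIME-complete. This remains true for boxes containing the origin and matrices with $A_i^*A_i=I$. There is $c>0$ such that no deterministic algorithm solves the problem in time $O(2^{s^c})$ on instances of size $s$.*

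**Proof.** For a language in EXPTIME, apply Theorem 1 with $m$ a suitable polynomial in the input length. This proves hardness. By the time hierarchy theorem [19], some language in EXPTIME cannot be decided in time $O(2^n)$. Its polynomial reduction gives the last assertion.

For membership, Lemma 2 shows that exponentially many iterations approximate $x_\infty$ within $1/8$. Each projection is a convex quadratic program, which can be solved exactly in time polynomial in its input size [20]. On each of its finitely many pieces, the projection is a rational affine map of size polynomial in $s$. Hence the length of a common denominator increases by at most a polynomial in $s$ per iteration. The whole exact simulation takes exponential time. □

**Corollary 2.** *Given a rational nonnegative least squares problem with optimal value zero and a rational feasible starting point, it is EXPTIME-hard to approximate within Euclidean distance $1/8$ the limit of cyclic coordinate descent with exact minimization.*

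**Proof.** Use Theorem 1 with $\rho=1$, together with Remark 2. Delete the coordinates that are fixed at zero. By Lemma 2, every free coordinate can be given a lower bound of polynomial bit length which the iterates never reach. Every coordinate now ranges over a half-line. Reflections and a translation turn the box into the nonnegative orthant, and these operations commute with coordinate minimization. □

**Corollary 3.** *For each rational $\rho\in(0,1]$ and all large $m$, there is a box-constrained problem (4) of size polynomial in $m$ with two starting points at distance at most $2^{-2^m}$ whose limits under (5) are at least $1/2$ apart.*

**Proof.** Take the machine that pops its input and accepts when it meets a $1$. Apply Theorem 1 to the words $0^k$ and $0^k1$ with $k=2^{m-1}$. □

The last result shows that these phenomena depend on both the third block and the absence of an anchor. Its arguments are standard, and we include them for comparison.

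**Proposition 1.** *Consider an instance of (4).*

1. *If $A_3=0$ and $\rho<1$, the map $x_0\mapsto x_\infty$ is $(1-\rho)^{-1/2}$-Lipschitz. The limit can be approximated within $2^{-q}$ in space polynomial in $q$ and the size.*
2. *For three blocks, insert an anchor $a$ into (5) as in (3). If $t_n=1-\alpha_n\in(0,1)$ satisfies $t_n\to0$ and $1/t_{n+1}-1/t_n\to0$, then the iterates converge to $P_\Omega a$. For rational $a$, this point is computable in polynomial time.*

**Proof.** For part 1, let $(p,q)$ be the difference of two inputs to (2), and let $(p^+,q^+)$ be the difference of the outputs. Nonexpansiveness of the projections gives

$$\|p^+\|^2\le\|p\|^2-\rho\|Ap\|^2+\rho\|Bq\|^2,\qquad \|q^+\|^2\le\|q\|^2-\rho\|Bq\|^2+\rho\|Ap^+\|^2.$$

Adding these shows that (2) is nonexpansive for the norm with square $\|p\|^2-\rho\|Ap\|^2+\|q\|^2$, the form used in [3,4]. This proves the Lipschitz bound. Rounding errors only add in this norm. Polynomially many digits therefore suffice for the exponentially many iterations required by Lemma 2.

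For part 2, put $x^*=P_\Omega a$, $d=\frac12\|x^*-a\|^2$ and

$$\Psi_n(x)=\frac{\rho(1-t_n)}{2t_n}\|\mathcal Ax\|^2+\frac12\|x-a\|^2.$$

An anchored iteration is a sweep of unit projected gradient steps for $t_n\Psi_n$. The projection inequalities used in Lemma 2 now give

$$t_n\big(\Psi_n(x_n)-\Psi_n(x_{n+1})\big)\ge\tfrac12\|\Delta_n\|^2,$$
$$t_n\langle\nabla\Psi_n(x_{n+1}),x_{n+1}-x^*\rangle\le4\|\Delta_n\|\,\|x_{n+1}-x^*\|.$$

Since $\Psi_n$ is $1$-strongly convex and $\Psi_n(x^*)=d$, it follows that

$$\Psi_n(x_{n+1})-d\le\frac{16}{16+t_n}\big(\Psi_n(x_n)-d\big).$$

The assumptions imply $\sum_nt_n=\infty$ and $\Psi_{n+1}\le(1+o(t_n))\Psi_n$. Thus $E_n=(\Psi_n(x_n)-d)_+$ eventually satisfies $E_{n+1}\le(1-t_n/20)E_n+o(t_n)$, so $E_n\to0$. The iterates are bounded, their residuals tend to zero, and every cluster point is a solution at least as close to $a$ as $x^*$. Hence $x_n\to x^*$. Computing $x^*$ is a convex quadratic program [20]. □

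## 4. Conclusions

For every fixed rational step in $(0,1]$, predicting the solution selected by the three-block alternating CQ algorithm on polyhedral data is EXPTIME-complete. In particular, no convex quadratic program that can be built from the data in polynomial time has this limit as its unique solution on all instances. A slowly vanishing anchor does provide such a description, so anchoring matters even in finite dimensions.

These are worst-case results. The hard instances depend on the step size and contain coefficients of exponentially different magnitudes. We have not determined whether the same hardness holds for matrices with small integer entries.
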